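# A Sharp Threshold for Neumaier's Measure of Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier attached a measure of nonconvexity $\alpha$ to each strong local minimizer of a quadratic program over a polytope, and proved that $\alpha\le1$ implies global optimality. We show that nothing comparable holds beyond this bound. For every $\varepsilon>0$ we construct strictly concave programs in which *every* local minimizer is strong and has $\alpha\le1+\varepsilon$, yet the number of local minimizers exceeds any quasi-polynomial in the size of the problem. For such programs no test decides global optimality in quasi-polynomial time, unless all problems in NP can be solved in quasi-polynomial time. By contrast, a program in $n$ variables has at most $n+1$ strong local minimizers with $\alpha\le1$. If it has one and its data are rational, its optimal value can be computed in polynomial time.

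**Key words.** Global optimization, quadratic program, measure of nonconvexity, concavity cut, lower bound.

## 1. Introduction

Our subject is the quadratic program

$$\begin{aligned}&\text{global min}\quad h(x):=\gamma+c^Tx+\tfrac12x^THx\\&\text{subject to}\quad x\in C:=\{x\in\mathbb R^n\mid \underline b\le Ax\le\bar b\},\end{aligned}\tag{1}$$

where $H$ is symmetric, $A\in\mathbb R^{m\times n}$, and $C$ is always assumed nonempty and bounded.

Let $x$ be a local minimizer with gradient $g=A^Ty$, where $y$ is the multiplier vector, and put $B=\{i\mid y_i\ne0\}$. The minimizer is *strong* if $B$ is exactly the set of active constraints, the corresponding rows $A_B$ are linearly independent, and $H$ is positive definite on their null space. Neumaier [10] showed that there is then an *admissible* matrix $G$, meaning that $G$ and $H+A_B^TGA_B$ are symmetric and positive semidefinite. With the slacks and weights

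$$s_i(\tilde x)=\operatorname{sign}(y_i)\,(A\tilde x-Ax)_i,\qquad a_i=G_{ii}/(2|y_i|)\qquad(i\in B),$$

his *measure of nonconvexity* is

$$\alpha=\max\Big\{\sum_{i\in B}a_is_i(\tilde x)\;\Big|\;\tilde x\in C\Big\}.\tag{2}$$

He proved [10, Theorem 4 and Corollary 5] that $x$ is a global minimizer if $\alpha\le1$, and that in any case

$$\tilde x\in C,\quad\tilde x\ne x,\quad h(\tilde x)\le h(x)\quad\Rightarrow\quad\sum_{i\in B}a_is_i(\tilde x)\ge1.\tag{3}$$

We write $\alpha(x)\le t$ if (2) is at most $t$ for some admissible $G$.

Problem (1) is NP-hard (see Murty & Kabadi [9]), even when $H$ has a single negative eigenvalue (Pardalos & Vavasis [11]), and it can have exponentially many local minimizers (Kalantari [8]). These results do not control $\alpha$. For instance, $\sum x_i(1-x_i)$ has $2^n$ minimizers on the unit cube, but the best value of $\alpha$ at each is $n$. For strictly concave $h$ and the best $G$, inequality (3) is the cut of Tuy [15] at level $h(x)$. Cuts of this kind have recently been strengthened by semidefinite programming (Qu *et al.* [13, 14]). One might therefore expect a more expensive test to cover $\alpha\le2$, or at least $\alpha\le1.01$. We know of no earlier lower bound in terms of $\alpha$.

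We show that this expectation fails even if $\alpha\le1+\varepsilon$ is granted at all local minimizers at once. The $2^N$ values of any integer quadratic polynomial on $\{0,1\}^N$ occur as the local minimum values of such a program, with $N^{O(\log N/\log\log N)}$ constraints for fixed $\varepsilon$. Since this size is not polynomial, we obtain hardness under quasi-polynomial reductions only. (*Quasi-polynomial* in $s$ means $2^{(\log s)^{O(1)}}$, and logarithms are to base 2.)

The idea is as follows. On the cube, the sum in (2) counts all coordinates in which two vertices differ. We lift the cube so that the sum counts essentially only the first such coordinate. The difficulty is to enforce this at all fractional points with few constraints. For that we use low degree polynomials on axis-parallel lines, as in Babai *et al.* [3]. That such arguments tolerate merely local consistency is known from Kalai, Raz & Rothblum [7], and was applied to linear programming in [6]. Geometrically decreasing weights are a familiar way to make an optimizer follow a computation, see e.g. [4].

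## 2. Auxiliary Results

Suppose that $H$ is negative definite and $x$ is a vertex with exactly $n$ active constraints, none of them an equation. Let $\delta^{(i)}$ be the *edge direction* that raises the slack of the $i$-th active constraint by one and leaves the other active slacks at zero. If all $g^T\delta^{(i)}$ are positive, then $x$ is a strong local minimizer and $|y_i|=g^T\delta^{(i)}$. The matrix $G=-A_B^{-T}HA_B^{-1}$ is admissible, and every admissible matrix exceeds it by a positive semidefinite one. It is therefore the best choice, and it gives

$$a_i=\frac{-\frac12\,\delta^{(i)T}H\delta^{(i)}}{g^T\delta^{(i)}}.\tag{4}$$

We now build the feasible set. Let $N\ge2$ and $1/\varepsilon$ be positive integers, and let $d$ be the least integer with $d^d\ge N$. Choose a prime $q$ with

$$3Nd^2/\varepsilon\le q\le6Nd^2/\varepsilon,\tag{5}$$

and let $\mathbb F$ be the field with $q$ elements. Pick distinct points $e_1,\dots,e_N$ in $\{0,\dots,d-1\}^d\subseteq\mathbb F^d$. Lagrange interpolation gives polynomials $\varphi_1,\dots,\varphi_N$ on $\mathbb F^d$, of degree less than $d$ in each variable, with $\varphi_k(e_k)=1$ and $\varphi_k(e_j)=0$ for $j\ne k$. For $v\in\{0,1\}^N$ put

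$$f_k^v=\sum_{j<k}v_j\varphi_j\qquad(k=1,\dots,N+1).$$

A *line* is an axis-parallel line in $\mathbb F^d$. There are $\Lambda=dq^{d-1}$ lines, and each point lies on $d$ of them. For a line $L$, let $V_L$ consist of the $q^d$ functions $L\to\mathbb F$ that are polynomials of degree less than $d$. Distinct members of $V_L$ agree at fewer than $d$ points. We use the same symbol for a polynomial on $\mathbb F^d$ and its restriction to $L$.

Introduce real variables

$$u(k,L,f,\beta)\qquad(1\le k\le N,\ \ L\text{ a line},\ \ f\in V_L,\ \ \beta\in\{0,1\}).$$

For each $L$ they describe a flow that moves at *stage* $k$ from state $f$ to state $f+\beta\varphi_k$. Accordingly, we define

$$\begin{aligned}\operatorname{out}(k,L,f)&=u(k,L,f,0)+u(k,L,f,1),\\ \operatorname{in}(k+1,L,f)&=u(k,L,f,0)+u(k,L,f-\varphi_k,1),\end{aligned}$$

with $\operatorname{in}(1,L,0)=1$ and $\operatorname{in}(1,L,f)=0$ for $f\ne0$. Consider the equations

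$$\operatorname{out}(k,L,f)=\operatorname{in}(k,L,f),\tag{6}$$

$$\sum_{f\in V_L,\ f(r)=\tau}u(k,L,f,\beta)=\sum_{f\in V_{L'},\ f(r)=\tau}u(k,L',f,\beta).\tag{7}$$

Here (6) is imposed for all $k\le N$, $L$ and $f$. Equation (7) is imposed for all $k$, $\beta$, $\tau\in\mathbb F$ and all pairs of distinct lines $L,L'$ meeting in a point $r$. We abbreviate (6) and (7) as $Mu=\mu$; the entries of $M$ are $0$ or $\pm1$.

Each $v\in\{0,1\}^N$ gives a solution $u^v$, with $u^v(k,L,f_k^v,v_k)=1$ and all other entries zero. The linear function

$$Z_v(u)=\frac1\Lambda\sum_{k=1}^N\sum_Lu(k,L,f_k^v,1-v_k)$$

is the average amount of flow leaving the paths of $u^v$. A flow can leave a path repeatedly only by returning to it, and the next result shows that (7) makes returns rare.

**PROPOSITION 1.** *If $u\ge0$ and $Mu=\mu$, then $Z_v(u)\le1+Nd^2/q$ for all $v\in\{0,1\}^N$.*

*Proof.* By (6) and induction on $k$, the variables $u(k,L,\cdot,\cdot)$ sum to one, and they vanish unless $f$ is a combination of $\varphi_1,\dots,\varphi_{k-1}$ on $L$. In particular,

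$$e_k\in L,\quad u(k,L,f,\beta)>0\quad\Rightarrow\quad f(e_k)=0.\tag{8}$$

Fix $v$ and $k$, and put

$$\beta=1-v_k,\qquad F=f_{k+1}^v-\beta\varphi_k,\qquad T_{k,L}=u(k,L,F,\beta).$$

Then $\operatorname{in}(k+1,L,f_{k+1}^v)=u(k,L,f_k^v,v_k)+T_{k,L}$, so (6) gives

$$u(k,L,f_k^v,1-v_k)=\operatorname{in}(k,L,f_k^v)-\operatorname{in}(k+1,L,f_{k+1}^v)+T_{k,L}.\tag{9}$$

To bound the returning flow $T_{k,L}$, define for $r\in\mathbb F^d$

$$\rho(r)=\sum_{f\in V_L,\ f(r)=F(r)}u(k,L,f,\beta),$$

where $L$ is any line through $r$. By (7), the choice of $L$ is immaterial. Since $F(e_k)=\pm1$, (8) gives $\rho(e_k)=0$.

Clearly $T_{k,L}\le\rho(r)$ for every $r\in L$. Moreover, each $f\ne F$ in $V_L$ agrees with $F$ at fewer than $d$ of the $q$ points of $L$. Hence

$$T_{k,L}\le\frac1q\sum_{r'\in L}\rho(r')\le T_{k,L}+\frac dq\le\rho(r)+\frac dq\qquad(r\in L).\tag{10}$$

Let $\rho_i$ be the mean of $\rho$ over the points that agree with $e_k$ in the last $d-i$ coordinates. Then $\rho_0=0$, and (10) for lines in the $i$-th direction gives $\rho_i\le\rho_{i-1}+d/q$. Averaging the first inequality of (10) over all lines now yields

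$$\frac1\Lambda\sum_LT_{k,L}\le\rho_d\le d^2/q.$$

Finally, sum (9) over $k$ and average over $L$. The first two terms on the right telescope to at most one, and the assertion follows. □

The points $u^v$ are degenerate vertices of this flow polytope. To remove the degeneracy, we relax the equations slightly and fix the points by other constraints. Let $U$ be the polytope defined by

$$0\le u(k,L,f,\beta)\le2,\tag{11}$$

$$0\le\operatorname{out}(k,L,f)-2\operatorname{in}(k,L,f)+1\le2,\tag{12}$$

$$-\eta\le(Mu-\mu)_j\le\eta\quad\text{for all }j,\tag{13}$$

and put

$$C=U\times[0,1]^N,\qquad x=(u,w),\qquad x^v=(u^v,v).$$

The variable $w_k$ belongs to stage $k$. There are $n=2Ndq^{2d-1}+N$ variables. By (5) and $d\ge2$, the number of constraints is

$$m=4Ndq^{2d-1}+N+Nd(d-1)q^{d+1}\le q^{2d}.\tag{14}$$

We choose

$$\eta=\frac{\varepsilon}{3m\,n!},\qquad D=\frac{2^nn!}{\eta},\qquad\sigma=\frac1{2\Lambda D}.$$

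The constraint coefficients are integers of modulus at most two, and the bounds are integer multiples of $\eta$. By Cramer's rule, the coordinates of any one vertex of $C$ have a common denominator at most $D$.

**COROLLARY 2.** *For all $u\in U$ and $v\in\{0,1\}^N$ we have $Z_v(u)\le1+2\varepsilon/3$.*

*Proof.* Write $Z_v(u)=z^Tu$. By Proposition 1, (5) and linear programming duality, there is a vector $\pi$ with $M^T\pi\ge z$ and $\mu^T\pi\le1+\varepsilon/3$. We may take $\pi$ to solve a nonsingular square subsystem of $M^T\pi=z$, with its remaining entries zero. Then $|\pi_j|\le n!$ by Cramer's rule. For $u\in U$ it follows that

$$z^Tu\le\pi^TMu\le\mu^T\pi+m\,n!\,\eta\le1+2\varepsilon/3.\qquad\square$$

**PROPOSITION 3.** *Each $x^v$ is a vertex of $C$ with exactly $n$ active constraints. The edge direction of an active constraint of stage $k$ has entries of modulus at most $D$ and vanishes in all earlier stages. Within stage $k$ it acts in one of the following ways.*

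(a) *For a constraint $u(k,L,f,\beta)\ge0$ with $f\ne f_k^v$, or the lower bound (12) with $f=f_k^v$, it raises a single $u$-variable by one.*

(b) *For the constraint $u(k,L,f_k^v,1-v_k)\ge0$, it raises this variable by one and lowers $u(k,L,f_k^v,v_k)$ by one.*

(c) *For the active bound on $w_k$, it changes $w_k$ by $1-2v_k$.*

*Proof.* At $x^v$ the middle expression in (12) is $0$ for $f=f_k^v$ and $1$ otherwise. The constraints (13) and the upper bounds in (11) are inactive. So the active constraints are exactly those listed: two for each triple $(k,L,f)$ and one for each $w_k$.

Ordered by stages, they form a block lower triangular matrix. Up to the order of rows and columns, its diagonal blocks are $I_2$, $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and $(1)$. Its determinant is therefore $\pm1$. Forward substitution gives (a)–(c), and Cramer's rule gives the bound on the entries. □

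## 3. Main Results

**THEOREM 4.** *Let $N\ge2$ and $1/\varepsilon$ be positive integers, let $d$ be the least integer with $d^d\ge N$, and let $p$ be a polynomial of degree at most two in $N$ variables with integer coefficients. Then there is a problem* (1) *with rational data, negative definite $H$ and*

$$n\le m\le(6Nd^2/\varepsilon)^{2d}$$

*that has the following properties.*

(i) *It has exactly $2^N$ local minimizers $x^v$, $v\in\{0,1\}^N$.*

(ii) *Every $x^v$ is strong and satisfies $\alpha(x^v)\le1+\varepsilon$.*

(iii) *$h(x^v)=p(v)$ for all $v$.*

*The data can be computed in time polynomial in $m$ and the encoding length of $p$.*

*Proof.* We use the polytope $C$ of Section 2, so the bound on $m$ follows from (5) and (14). Define

$$S_k(x)=\sum_{L,f}\operatorname{out}(k,L,f),$$

$$Y_k(x)=\frac1\Lambda\sum_{L,f}\big(u(k,L,f,1)-u(k,L,f,0)\big)+\sigma(2w_k-1).$$

These affine functions involve only stage $k$. With $\chi_k=2v_k-1$ we have

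$$S_k(x^v)=\Lambda,\qquad Y_k(x^v)=(1+\sigma)\chi_k.$$

Let $\kappa$ be one plus the sum of the moduli of the coefficients of $p$. Then

$$R(x)=p(w)+\kappa\sum_{j=1}^nx_j(1-x_j)$$

is strictly concave, and $R(x^v)=p(v)$. For a small $\theta>0$ put

$$h(x)=\sum_{k=1}^N\Big[\theta^{2k-1}\big(S_k(x)-\Lambda\big)+\theta^{2k}\big((1+\sigma)^2-Y_k(x)^2\big)\Big]+\theta^{2N+1}R(x).\tag{15}$$

This function is strictly concave, and $h(x^v)=\theta^{2N+1}p(v)$. Dividing $h$ by $\theta^{2N+1}$ changes neither the local minimizers nor the weights (4), and it yields (iii). It remains to prove (i) and (ii) for (15).

In the rest of this proof, the constants in $O(\cdot)$ are independent of $\theta$ and $v$. Their logarithms are bounded by a fixed polynomial in $m$ and the length of $p$. In this sense $n$, $\kappa$, $D$ and $1/\sigma$ are $O(1)$. Every smallness requirement on $\theta$ below is therefore met by a power of $1/2$ of polynomial length, which proves the claim on the running time.

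Let $x\in C$ have gradient $g$, and let $\delta$ have entries $O(1)$ and vanish in the stages before $k$. Write $\Delta S$ and $\Delta Y$ for the increments of $S_k$ and $Y_k$ along $\delta$. Then (15) gives

$$g^T\delta=\theta^{2k-1}\Delta S-2\theta^{2k}Y_k(x)\Delta Y+O(\theta^{2k+1}),\tag{16}$$

$$-\tfrac12\delta^TH\delta=\theta^{2k}(\Delta Y)^2+O(\theta^{2k+1}).\tag{17}$$

We first apply this to the edge directions at $x=x^v$. In case (a) of Proposition 3 we have $\Delta S=1$. Hence $g^T\delta=\theta^{2k-1}(1+O(\theta))>0$, and (4) gives $a_i=O(\theta)$.

In cases (b) and (c) we have $\Delta S=0$ and $\Delta Y=-2\lambda\chi_k$, where $\lambda=1/\Lambda$ and $\lambda=\sigma$, respectively. Hence

$$g^T\delta=4\lambda(1+\sigma)\theta^{2k}+O(\theta^{2k+1})>0,\qquad a_i=\frac{\lambda}{1+\sigma}+O(\theta).$$

Thus $x^v$ is a strong local minimizer. On $C$ all slacks $s_i$ lie in $[0,2]$, and those of case (c) lie in $[0,1]$. The slacks of case (b) sum to $\Lambda Z_v(u)$. By Corollary 2 and $N\sigma\le\varepsilon/6$, we obtain throughout $C$

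$$\sum_{i\in B}a_is_i\le Z_v(u)+N\sigma+O(\theta)\le1+\tfrac56\varepsilon+O(\theta)\le1+\varepsilon.$$

This proves (ii).

To prove (i), note that every local minimizer is a vertex, by strict concavity. Let $x=(u,w)$ be a vertex different from all $x^v$; we exhibit a feasible descent direction. We have $w\in\{0,1\}^N$. The part of $Y_j(x)$ involving $u$ is either zero or of modulus at least $1/(\Lambda D)=2\sigma$. Therefore

$$|Y_j(x)|\ge\sigma\qquad(j=1,\dots,N).\tag{18}$$

Let $k\le N$ be the largest index such that $x$ agrees with some $x^v$ in all stages before $k$. These stages of $x^v$ depend only on $v_1,\dots,v_{k-1}$, so we may choose $v$ with $\chi_k=\operatorname{sign}Y_k(x)$. Put $\delta=x^v-x$. At $x$ we have $\operatorname{in}(k,L,f_k^v)=1$, so (12) gives $\operatorname{out}(k,L,f_k^v)\ge1$ for every $L$. Hence $S_k(x)\ge\Lambda$.

CASE 1. $S_k(x)>\Lambda$. Then $\Delta S\le-1/D$, and (16) gives

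$$g^T\delta\le-\theta^{2k-1}/D+O(\theta^{2k})<0.$$

CASE 2. $S_k(x)=\Lambda$. Then $\Delta S=0$, and $\operatorname{out}(k,L,f)$ is $1$ for $f=f_k^v$ and $0$ otherwise. Consequently,

$$\chi_k\Delta Y=\frac2\Lambda\sum_Lu(k,L,f_k^v,1-v_k)+2\sigma|w_k-v_k|.$$

If this were zero, $x$ would agree with $x^v$ in stage $k$ too. That would contradict the choice of $k$ or, for $k=N$, the choice of $x$. So $\chi_k\Delta Y\ge2\sigma$, and (16) and (18) give

$$g^T\delta\le-4\sigma^2\theta^{2k}+O(\theta^{2k+1})<0.$$

In both cases $x$ is not a local minimizer, and (i) follows. □

For $\varepsilon>0$, let $\mathcal Q_\varepsilon$ be the class of rational problems (1) with negative definite $H$ in which every local minimizer is strong and has $\alpha\le1+\varepsilon$.

**COROLLARY 5.** *Fix $\varepsilon>0$.*

(i) *There is a constant $c_0>0$ such that, for infinitely many $m$, some problem in $\mathcal Q_\varepsilon$ with $m$ constraints and encoding length $m^{O(1)}$ has at least*

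$$\exp\exp\big(c_0\sqrt{\log m\,\log\log m}\big)$$

*local minimizers.*

(ii) *Suppose that a quasi-polynomial time algorithm decides, for problems in $\mathcal Q_\varepsilon$, whether a given local minimizer is global. Then every problem in NP can be solved in quasi-polynomial time. The same holds for an algorithm computing the optimal value.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. For (i), take $p=0$ and $N=d^d$. Then $\log N=d\log d$ and $\log m=O(d^2\log d)$, so $\log m\,\log\log m=O(\log^2N)$.

For (ii), recall the NP-complete subset sum problem: given positive integers $t_1,\dots,t_N$, does some subfamily of $t_1,\dots,t_{N-1}$ have sum $t_N$? The polynomial

$$p(v)=2\Big(\sum_{j<N}t_jv_j-t_Nv_N\Big)^2-v_N$$

satisfies $p(0)=0$, and it takes a negative value on $\{0,1\}^N$ exactly when the answer is yes. Theorem 4 turns it, in quasi-polynomial time, into a problem in $\mathcal Q_\varepsilon$. The answer is no if and only if $x^0$ is a global minimizer, or equivalently the optimal value is zero. Quasi-polynomial bounds are closed under composition, so (ii) follows. □

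At the threshold itself the situation is entirely different. The next result holds for arbitrary symmetric $H$.

**PROPOSITION 6.** (i) *At most $n+1$ strong local minimizers of* (1) *have $\alpha\le1$.*

(ii) *At most $2(n+1)^2$ have $\alpha\le1+1/(2n+2)$.*

(iii) *There is a polynomial time algorithm that finds the optimal value of every rational problem* (1) *having a strong local minimizer with $\alpha\le1$. Neither this minimizer nor $G$ need be given.*

*Proof.* Let $x_1,\dots,x_J$ be distinct strong local minimizers with $\alpha\le1+\varepsilon$, where $0\le\varepsilon\le1$. Let $\ell_j$ be the affine function $1-\sum a_is_i$ belonging to $x_j$. Then $\ell_j(x_j)=1$, and $-\varepsilon\le\ell_j\le1$ on $C$. By (3), $\ell_j(x_k)\le0$ whenever $k\ne j$ and $h(x_k)\le h(x_j)$.

If $\varepsilon=0$, all $x_j$ are global minimizers, so $\ell_j(x_k)=0$ for $k\ne j$. The $\ell_j$ are then linearly independent, which proves (i).

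For (ii) we use a standard rank estimate (cf. Alon [1]). The symmetric matrix $W_{jk}=\ell_j(x_k)\ell_k(x_j)$ has unit diagonal, and its other entries have modulus at most $\varepsilon$. It is the entrywise product of two matrices of rank at most $n+1$. Hence

$$J^2=(\operatorname{tr}W)^2\le\operatorname{rank}W\cdot\operatorname{tr}W^2\le(n+1)^2(J+J^2\varepsilon^2).$$

Taking $\varepsilon=1/(2n+2)$ gives (ii).

For (iii), let $\alpha(x)\le1$, and write $\delta=\tilde x-x$ and $s_i=s_i(\tilde x)$. Expanding both sides verifies the identity

$$\begin{aligned}h(\tilde x)-h(x)={}&\Big(\sum_i|y_i|s_i\Big)\Big(1-\sum_ia_is_i\Big)+\tfrac12\delta^T(H+A_B^TGA_B)\delta\\&+\tfrac12\sum_{i,j}\big(|y_i|a_j+|y_j|a_i-\operatorname{sign}(y_iy_j)G_{ij}\big)s_is_j.\end{aligned}\tag{19}$$

The coefficients in the last sum are nonnegative, since

$$|y_i|a_j+|y_j|a_i\ge\sqrt{G_{ii}G_{jj}}\ge|G_{ij}|.$$

So $h-h(x)$ is a sum of squares of affine functions and of products of two affine functions nonnegative on $C$. This remains true on the affine hull of $C$, which can be found by linear programming. We may therefore assume that $C$ has interior points.

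Consider the usual semidefinite relaxation with products of constraints (see [2]). Its feasible set $\mathcal E$ consists of the linear functionals $E$ on polynomials of degree at most two such that $E1=1$, $E\ell^2\ge0$ for all affine $\ell$, and $E\ell\ell'\ge0$ whenever each of $\ell,\ell'$ is a constraint slack or the constant $1$. By Farkas' lemma, the last condition extends to all affine functions nonnegative on $C$. Hence (19) gives $Eh\ge h(x)$ on $\mathcal E$, with equality for evaluation at $x$.

Let $s$ be the input length. In the coordinates $E\tilde x_i$, $E\tilde x_i\tilde x_j$ $(i\le j)$, the set $\mathcal E$ is closed and convex and has a polynomial time separation procedure. It lies in a ball of radius $2^{\operatorname{poly}(s)}$, because $|\tilde x_i|\le K$ on $C$ implies $E\tilde x_i^2\le K^2$. It contains a ball of radius $2^{-\operatorname{poly}(s)}$, because the evaluations at the vertices and edge midpoints of a full-dimensional simplex spanned by vertices of $C$ form a full-dimensional simplex of polynomial encoding length.

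The ellipsoid method [5] therefore approximates $\min_{\mathcal E}Eh$ within $2^{-t}$ in time polynomial in $s$ and $t$. The optimal value of (1) is a rational number of length polynomial in $s$ (Vavasis [16]), so continued fractions recover it exactly. □

**EXAMPLE.** The bound in (i) is attained. Take $h(x)=\sum x_i(1-x_i)$ on the simplex given by $0\le x_i\le2$ and $-1\le\sum x_i\le1$. At each of the $n+1$ vertices, (4) gives $a_i=1$ for all active constraints. Their slacks are $n$ of the $n+1$ barycentric coordinates, so $\alpha=1$.

**REMARKS.** 1. For $p=0$, Theorem 4 has a geometric reading. The polytope $C$ lies in the ellipsoid $\{h\ge0\}$ and touches its boundary at $2^N$ vertices. At each of them, the edges extended to the boundary span an inscribed simplex. Any one of these simplices, enlarged from its vertex by the factor $1+\varepsilon$, covers all of $C$.

2. One may let $\varepsilon$ decrease quite rapidly with $m$. Take $N=d^d$ and $\varepsilon=2^{-16^d}$. For large $d$ we have $1/\varepsilon\le m\le\varepsilon^{-4d}$. Thus $\varepsilon\le m^{-1/\log\log m}$, while $N$ exceeds every fixed power of $\log m$. The number of strong local minimizers with $\alpha\le1+m^{-1/\log\log m}$ therefore has no quasi-polynomial bound. By Proposition 6(ii), the excess over $1$ cannot be reduced to $1/(2n+2)$.

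3. Theorem 4 concerns the measure (2) itself. The coarser estimate $\alpha\le\sum a_i(\bar b_i-\underline b_i)$ from [10] gives only about $2N$ for our problems.

The objective (15) uses widely separated scales. Our last result shows that some such separation is unavoidable in a strictly concave example. Its proof uses Maurey's sampling argument [12].

**PROPOSITION 7.** *Let $H$ be negative definite, and put $\|\delta\|^2=-\frac12\delta^TH\delta$. Let $X$ be a set of at least two strong local minimizers with $\alpha\le t$, where $t\ge1$. Let $\omega$ be the ratio of the largest to the smallest distance between distinct points of $X$ in this norm. Then*

$$|X|\le(n+1)^{\lceil32t\rceil(1+\log\omega)}.$$

*Proof.* Fix $x\in X$ and put $\xi_i=\delta^{(i)}/a_i$. By (4), $g^T\xi_i=\|\xi_i\|^2$. For $\tilde x\in X$ we have

$$\delta:=\tilde x-x=\sum z_i\xi_i,\qquad z_i=a_is_i(\tilde x)\ge0,\qquad\sum z_i\le t.$$

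First order optimality at $\tilde x$ gives $(g+H\delta)^T\delta\le0$, that is, $g^T\delta\le2\|\delta\|^2$.

Let $\xi$ be the random vector equal to $t\xi_i$ with probability $z_i/t$, and to zero otherwise. Its mean is $\delta$, and its mean squared norm is $t\,g^T\delta\le2t\|\delta\|^2$. The average of $J=\lceil32t\rceil$ independent copies is therefore within $\|\delta\|/4$ of $\delta$ for some outcome. All such averages belong to a set of at most $(n+1)^J$ vectors that does not depend on $\tilde x$.

By choosing $x$ in a given subset of $X$, we can thus split that subset into at most $(n+1)^J$ parts, each of at most half its diameter. After $\lfloor\log\omega\rfloor+1$ rounds of splitting, every part is a single point. □

## 4. Discussion

The number $1$ in Neumaier's criterion marks a change in the problem itself. A single strong local minimizer with $\alpha\le1$ makes the optimal value of a rational problem computable in polynomial time. Unless NP has quasi-polynomial time algorithms, the bound $\alpha\le1+\varepsilon$ at all local minimizers does not allow even a quasi-polynomial method. This applies equally to deeper cuts, semidefinite bounds and branch and bound.

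The obstruction concerns exact optimality. By (19), $\alpha(x)\le1+\varepsilon$ still implies $h(\tilde x)\ge h(x)-\varepsilon g^T(\tilde x-x)$ on $C$. So $\alpha$ remains informative when an error relative to the variation of the linear term is acceptable.

We have not shown that $\mathcal Q_\varepsilon$ is NP-hard under polynomial reductions. The only superpolynomial ingredient in our construction is the system (6), (7). A system of polynomial size with the same flow structure and the same bound on returning flow would close this gap.
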